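# A short proof of the central limit theorem for the cross-fit augmented IPW estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Mukherjee, Sen and Sur proved that the cross-fit augmented inverse probability weighting (AIPW) estimator is asymptotically normal when the dimension is proportional to the sample size, with no sparsity assumption. Their proof combines approximate message passing, deterministic equivalents and leave-one-out expansions. We give a short proof that uses none of these. Two rotation arguments reduce the variance to three scalar limits for a single logistic regression, and we derive these from the convex Gaussian min-max theorem. Maximum likelihood and ridge propensity scores are treated together. Our expression for the variance equals the original one for equal folds. For unequal folds it corrects three coefficients in the arXiv version of that formula.

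## 1. Introduction

Observational studies often adjust for so many covariates that neither the propensity score nor the outcome regression can be estimated consistently. The average treatment effect (ATE) may nevertheless be estimable at the rate $\sqrt n$. A standard estimator is the AIPW estimator with cross-fitting. One fits the two nuisance functions on separate folds, evaluates on a third, and averages over the assignments of roles to folds.

Jiang, Mukherjee, Sen and Sur [JMSS] found the limit law of this estimator for Gaussian covariates when $p/n\to\kappa>0$. The limit is normal, but its variance differs from the classical one. In particular, estimators evaluated on different folds remain correlated.

The work lies in showing that a conditional variance converges. In [JMSS] this variance is expanded into six kinds of terms, whose limits rest on eight intermediate lemmas and further random matrix estimates. Here we keep it as a sum of squared norms and compute each norm geometrically.

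### 1.1. Our contributions

1. We prove both central limit theorems of [JMSS], their Theorems 3.3 and 3.4, by one argument. Beyond textbook facts, its only probabilistic input is a general Gaussian comparison inequality. We import no limit theorem for the logistic estimator and no lemma of [JMSS].

2. The hardest term in [JMSS] is the inner product of two vectors, each of which depends on the other's fold through a logistic fit. It is handled there by a leave-two-out second moment calculation (their Lemma C.6). We show by symmetry that only three coordinates contribute to it.

3. We obtain a compact variance formula and compare it term by term with the original.

**Organization:** Section 2 gives the model and reviews earlier work. Section 3 states the theorem, Section 4 explains the proof, and Section 5 discusses its scope. The complete proof occupies Appendices A and B. Appendix C compares the two variance formulas, and Appendix D checks that the constants are well defined in the ridge case.

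### 1.2. Notation

Let $\sigma(t)=(1+e^{-t})^{-1}$ and $\rho(t)=\log(1+e^t)$. For $\nu>0$, $\operatorname{prox}_{\nu\rho}(z)$ is the unique root $t$ of $t+\nu\sigma(t)=z$. Limits of random quantities are in probability unless marked otherwise, and "w.h.p." means with probability tending to one. The triple $(a,b,c)$ is always a permutation of $(1,2,3)$. Statement numbers and formulas from [JMSS] refer to its arXiv version.

## 2. Setup

We observe i.i.d. triples $(y_i,A_i,x_i)$, $1\le i\le n$, with

$$
x_i\sim\mathcal N(0,I_p/n),\qquad A_i\mid x_i\sim\operatorname{Ber}(\sigma(x_i^\top\beta)),\qquad y_i=\alpha^{(A_i)}+x_i^\top\beta^{(A_i)}+\epsilon_i^{(A_i)}.
$$

The errors $\epsilon_i^{(k)}\sim\mathcal N(0,(\sigma^{(k)})^2)$ are independent of all other variables. The ATE is $\Delta=\alpha^{(1)}-\alpha^{(0)}$. We assume $p/n\to\kappa>0$ and

$$
\frac{\|\beta\|^2}{n}\to\gamma^2>0,\qquad \frac{\|\beta^{(k)}\|^2}{p}\to\sigma_{k\beta}^2,\qquad \frac{(\beta^{(0)})^\top\beta^{(1)}}{p}\to\rho_{01}\sigma_{0\beta}\sigma_{1\beta}.
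$$

In [JMSS] the empirical distributions of the coefficients are also assumed to converge. We do not need this.

The sample is split into folds $S_1,S_2,S_3$ of sizes $n_j$, with $n_j/n\to r_j\in(0,1)$. Put $\kappa_j=\kappa/r_j$ and fix $\lambda\ge0$. On fold $j$, let $\hat\beta_j$ minimize

$$
\beta'\mapsto\sum_{i\in S_j}\{\rho(x_i^\top\beta')-A_ix_i^\top\beta'\}+\frac\lambda2\|\beta'\|^2 .
$$

Thus $\lambda=0$ gives the maximum likelihood estimator (MLE). Let $\hat y_j^{(k)}(\cdot)$ be the least squares affine fit to the units of $S_j$ with $A_i=k$. The cross-fit estimator $\hat\Delta_{cf}$ is the average over the six permutations $(a,b,c)$ of

$$
\frac1{n_c}\sum_{i\in S_c}\left[\hat y_b^{(1)}(x_i)+\frac{A_i\{y_i-\hat y_b^{(1)}(x_i)\}}{\sigma(x_i^\top\hat\beta_a)}-\hat y_b^{(0)}(x_i)-\frac{(1-A_i)\{y_i-\hat y_b^{(0)}(x_i)\}}{1-\sigma(x_i^\top\hat\beta_a)}\right].\tag{1}
$$

### 2.1. Background

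**ATE estimation in the proportional regime:** Yadlowsky [Y] compared standard ATE estimators in this regime. The central limit theorem studied here is due to [JMSS], and we know of no other proof. Celentano and Wainwright [CW] use the convex Gaussian min-max theorem to analyze different, debiased estimators for missing data. Lahiry, Mukherjee and Sur [LMS] treat cross-fitting in linear mediation models by deterministic equivalents.

**Logistic regression:** Candès and Sur [CS] located the threshold for existence of the MLE. Sur and Candès [SC] found its limiting bias and spread, and the proximal description of its fitted values. Salehi, Abbasi and Hassibi [SAH] treated penalized fits by Gaussian comparison. Koriyama and Bellec [KB] determined when the limiting equations have a solution, using a convex problem in Hilbert space. Our Lemma A.2 is known in substance from this literature. We include a proof so that no part of the difficulty is left to a citation.

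**Ideas that we borrow:** Conditioning on the design, and exchanging the treatment arms by a reflection, come from [JMSS]. Rotational invariance of the logistic MLE is exploited in [ZSC, Lemma 2.1]. Partialling out regressors is the Frisch–Waugh–Lovell device. The comparison inequality goes back to Gordon [G] and Stojnic [S], and we use the form in [TOH]. Applying it to a set of bad points follows [TAH, MM].

## 3. Main Results

The variance is expressed through a scalar model. Let $\xi_0,\dots,\xi_3$ be independent standard normal variables and, given them, let $A\sim\operatorname{Ber}(\sigma(\gamma\xi_0))$. For parameters $(m_j,\tau_j,\nu_j)\in\mathbb R\times(0,\infty)^2$, set

$$
Z_j=m_j\xi_0+\tau_j\xi_j,\qquad \eta_j=\operatorname{prox}_{\nu_j\rho}(Z_j+\nu_jA),\qquad \psi_j=A-\sigma(\eta_j).
$$

Then $\eta_j=Z_j+\nu_j\psi_j$. With $\mu_j=\lambda/r_j$, the parameters are defined by

$$
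\nu_j^2\,\mathbb E\psi_j^2=\kappa_j\tau_j^2,\qquad \mathbb E[\psi_j\xi_0]=\mu_jm_j,\qquad \mathbb E[\psi_j\xi_j]=\Big(\mu_j-\frac{\kappa_j}{\nu_j}\Big)\tau_j.\tag{2}
$$

For $\lambda=0$ this is the system of [SC], in the form of [KB, equation (2)]. In the notation of [JMSS],

$$
(m_j,\tau_j,\nu_j)=(\alpha_j^*\gamma,\ \sqrt{\kappa_j}\,\sigma_j^*,\ \lambda_j^*).
$$

By [KB, Theorem 2.7], the system then has a unique solution if $\kappa_j$ is below the threshold for existence of the MLE,

$$
\kappa_\star(\gamma)=\min_{t\in\mathbb R}\mathbb E\big(\xi_1-t(2A-1)\xi_0\big)_+^2,
$$

and has no solution otherwise. For $\lambda>0$, (2) is a rewriting of the ridge system of [SAH] and always has a unique solution (Appendix D).

**Definition 3.1.** The parameters are *feasible* if, for every $j$, $\kappa_j<1/2$ and, when $\lambda=0$, also $\kappa_j<\kappa_\star(\gamma)$.

This is the region considered in [JMSS]. On its boundary their variance is undefined.

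Put $\phi_j=A/\sigma(Z_j)-1$ and $\zeta=2\mathbb E[A\xi_0]$. By symmetry $\mathbb EA=\mathbb E[A\xi_0^2]=1/2$, so Cauchy–Schwarz gives $|\zeta|<1$. Define

$$
u_j=\mathbb E[\phi_j\xi_0],\qquad v_j=\mathbb E[\phi_j\xi_j],\qquad \delta_j=\mathbb E\phi_j-\zeta u_j,\qquad k_{ac}=\frac{\nu_c}{\tau_c}\mathbb E[\phi_a\psi_c].
$$

For a fold $b$, with $a,c$ the other two, let

$$
\begin{aligned}
P_b&=(u_a+u_c)^2+v_a^2+v_c^2, & C_b&=v_ak_{ca}+v_ck_{ac},\\
R_b&=\kappa_c\mathbb E\phi_a^2+\kappa_a\mathbb E\phi_c^2, & d_b&=\delta_a+\delta_c,
\end{aligned}
$$

and

$$
V_b=\mathbb E(\phi_a+\phi_c+2)^2-4\Big[P_b+C_b+\frac{d_b(d_b+2)}{1-\zeta^2}\Big]+\frac{2}{1-2\kappa_b}\Big[P_b+2C_b+R_b+\frac{d_b^2}{1-\zeta^2}\Big].\tag{3}
$$

**Theorem 3.2.** *Fix $\lambda\ge0$ and suppose the parameters are feasible. In the setting of Section 2, $\hat\Delta_{cf}$ is well defined w.h.p., and $\sqrt n(\hat\Delta_{cf}-\Delta)\xrightarrow{d}\mathcal N(0,\sigma_{cf}^2)$, where*

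$$
\sigma_{cf}^2=\big[(\sigma^{(0)})^2+(\sigma^{(1)})^2\big]f+\frac\kappa9\big(\sigma_{0\beta}^2+\sigma_{1\beta}^2-2\rho_{01}\sigma_{0\beta}\sigma_{1\beta}\big)\sum_{j=1}^3\frac1{r_j},
\qquad f=\frac1{36}\sum_{b=1}^3\frac{V_b}{r_b}.\tag{4}
$$

The cases $\lambda=0$ and $\lambda>0$ are Theorems 3.3 and 3.4 of [JMSS]. In the ridge case they evaluate the same expression for $f$ at ridge versions of the three constants, which we define directly by (2).

**Remark 1.** Appendix C shows that $f$ equals the constant printed in [JMSS, Lemma A.2] when $r_1=r_2=r_3$. For unequal folds the printed expression contains three slips in fold indices. We locate them there. Once they are corrected, the two expressions agree identically.

## 4. Proof Outline

Given covariates and treatments, the estimator is affine in the Gaussian errors. The errors of the treated units of fold $b$ enter through a single weight vector,

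$$
w_b=U_b/n_b-D_b(D_b^\top D_b)^{-1}L_b .
$$

Here $D_b$ is the design matrix of these units and $U_b$ holds their inverse propensity weights. The vector $L_b$ is the covariate imbalance that weighting leaves in the other two folds. It suffices to find the limit of $n_b\|w_b\|^2$, which takes three steps.

**One logistic fit:** We need the components of the fit along and orthogonal to $\beta$, and one weighted average of its fitted values. System (2) supplies an explicit primal and dual candidate for the Gaussian comparison problem. Substituting them gives all three limits.

**Rotating one fold:** The vector $L_b$ is a sum of two dependent imbalance vectors. Rotate fold $c$ while fixing $\beta$, $\hat\beta_a$ and $\hat\beta_c$. One imbalance vector rotates and the other stays fixed. Hence only their components in the span of these three vectors contribute to their inner product.

**A random projection:** Given the other folds, only four covariate directions and the intercept are distinguished in fold $b$. The remaining columns of $D_b$ are independent noise. Projecting them out multiplies every relevant inner product by $1-2\kappa_b$, and leaves a regression with five columns.

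## 5. Discussions and Open Questions

(i) *Winsorizing.* The proof uses only three properties of the function $\sigma$ in the denominators of (1): $1/\sigma$ is continuous, it grows at most exponentially, and $\sigma(-t)=1-\sigma(t)$. These survive clipping $\sigma$ to $[\varepsilon,1-\varepsilon]$. Theorem 3.2 therefore holds for the winsorized estimator, with the clipped function in the definition of $\phi_j$. This case was left open in [JMSS, Section 6].

(ii) *Other designs and splits.* Each step uses Gaussian covariates, so the proof does not address the universality conjectured in [JMSS]. The projection step also needs the two nuisance functions to be fitted on different folds.

## Appendix A. Proof of Theorem 3.2

### A.1. Notations

Put $z_i=\sqrt n\,x_i\sim\mathcal N(0,I_p)$, $\tilde z_i=(1,z_i)$ and $\hat\theta_j=\hat\beta_j/\sqrt n$. Set $\hat\theta_j=0$ if there is no unique minimizer. After a rotation, $\beta/\sqrt n=\gamma_ne_1$ with $\gamma_n\to\gamma$. Write

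$$
\hat\theta_j=\hat m_je_1+\hat\tau_j\hat e_j,
$$

where $\hat\tau_j\ge0$ and $\hat e_j$ is a unit vector orthogonal to $e_1$. Define

$$
\phi_{ij}=\frac{A_i}{\sigma(z_i^\top\hat\theta_j)}-1,\qquad
(\ell^0_{ca},\ell_{ca})=\frac1{n_c}\sum_{i\in S_c}\phi_{ia}\tilde z_i,\qquad
L_b=(\ell^0_{ca}+\ell^0_{ac},\ \ell_{ca}+\ell_{ac}).
$$

As $i$ runs over the treated units of $S_b$, let $D_b$ have rows $\tilde z_i^\top$ and let $U_b$ have entries $\phi_{ia}+\phi_{ic}+2$. The last expression vanishes on control units. Set

$$
w_b=U_b/n_b-D_b(D_b^\top D_b)^{-1}L_b .
$$

Let $w_b'$ be the same vector computed from the reflected data $(-x_i,1-A_i)_{i\le n}$. The reflected data have the same law as $(x_i,A_i)_{i\le n}$.

We use two routine facts.

* **Law of large numbers.** Consider a continuous function of $A_i$, a fixed number of Gaussian coordinates, and finitely many convergent deterministic parameters. Suppose it grows at most exponentially in the coordinates, locally uniformly in the parameters. Then its average over a fold converges to its expectation at the limiting parameters and at $\gamma$. This follows from Chebyshev's inequality and dominated convergence.
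* **Conditioning.** A limit about one fold that holds for all convergent deterministic parameters also holds for parameters that depend on the other folds and converge in probability. To see this, pass to almost surely convergent subsequences and condition on those folds.

### A.2. Four lemmas and the proof of the theorem

**Lemma A.1.** *Let $\mathcal E_b^{(k)}$ be the vector of errors of the units of $S_b$ with $A_i=k$. Whenever all fits exist and are unique,*

$$
\sqrt n(\hat\Delta_{cf}-\Delta)=T+\frac{\sqrt n}{6}\sum_{b=1}^3\big(w_b^\top\mathcal E_b^{(1)}-w_b'^\top\mathcal E_b^{(0)}\big),
\qquad T=\frac{\sqrt n}3\sum_{c=1}^3\frac1{n_c}\sum_{i\in S_c}x_i^\top(\beta^{(1)}-\beta^{(0)}).
$$

**Lemma A.2.** *Each logistic fit exists and is unique w.h.p. Moreover,*

$$
\hat m_c\to m_c,\qquad \hat\tau_c\to\tau_c,\qquad \ell_{ca}^\top\hat\theta_c\to\mathbb E[\phi_a\eta_c].
$$

**Lemma A.3.** *We have $\hat e_a^\top\hat e_c\to0$ and*

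$$
(\ell_{ca}^0,\ \ell_{ca}^\top e_1,\ \ell_{ca}^\top\hat e_a,\ \ell_{ca}^\top\hat e_c)\to(\mathbb E\phi_a,\ u_a,\ v_a,\ k_{ac}),\tag{5}
$$

$$
\|\ell_{ca}\|^2\to u_a^2+v_a^2+\kappa_c\mathbb E\phi_a^2,\qquad \ell_{ca}^\top\ell_{ac}\to u_au_c+C_b.\tag{6}
$$

For vectors in $\mathbb R^{p+1}$, with coordinates indexed from $0$, define

$$
[M,L]=\sum_{k=1}^pM^kL^k+\frac{(M^0-\zeta M^1)(L^0-\zeta L^1)}{1-\zeta^2}.
$$

Also put $M_b=\big(\mathbb E\phi_a+\mathbb E\phi_c+2,\ (u_a+u_c)e_1+v_a\hat e_a+v_c\hat e_c\big)$.

**Lemma A.4.** *The matrix $D_b$ has full column rank w.h.p., and*

$$
n_b\|w_b\|^2=\mathbb E(\phi_a+\phi_c+2)^2-4[M_b,L_b]+\frac2{1-2\kappa_b}[L_b,L_b]+o_p(1).
$$

The lemmas are proved in Appendix B.

*Proof of Theorem 3.2.* Lemma A.3 gives

$$
[M_b,L_b]\to P_b+C_b+\frac{d_b(d_b+2)}{1-\zeta^2},\qquad
[L_b,L_b]\to P_b+2C_b+R_b+\frac{d_b^2}{1-\zeta^2}.
$$

Hence $n_b\|w_b\|^2\to V_b$ by Lemma A.4, and $n_b\|w_b'\|^2\to V_b$ by reflection. All fits exist and are unique w.h.p., by Lemmas A.2 and A.4 and reflection.

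Given covariates and treatments, $T$ is fixed and the error term in Lemma A.1 is centered normal. Its conditional variance $\Gamma_n$ converges to $[(\sigma^{(0)})^2+(\sigma^{(1)})^2]f$. Unconditionally, $T$ is centered normal with variance

$$
\frac{\|\beta^{(1)}-\beta^{(0)}\|^2}{9n}\sum_{c=1}^3\frac n{n_c},
$$

which tends to the second summand in (4). By bounded convergence, for every real $t$,

$$
\mathbb E e^{\mathrm it\sqrt n(\hat\Delta_{cf}-\Delta)}=\mathbb E\big[e^{\mathrm itT}e^{-t^2\Gamma_n/2}\big]+o(1)\to e^{-t^2\sigma_{cf}^2/2}.\qquad\square
$$

## Appendix B. Proofs of Intermediate Results

### B.1. Proof of Lemma A.1

The prediction error of least squares is

$$
\hat y_b^{(1)}(x_i)-\alpha^{(1)}-x_i^\top\beta^{(1)}=\tilde z_i^\top(D_b^\top D_b)^{-1}D_b^\top\mathcal E_b^{(1)}.
$$

The first two terms of the summand in (1) therefore add up to

$$
\alpha^{(1)}+x_i^\top\beta^{(1)}+(1+\phi_{ia})\epsilon_i^{(1)}-\phi_{ia}\,\tilde z_i^\top(D_b^\top D_b)^{-1}D_b^\top\mathcal E_b^{(1)}.
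$$

Average over $i\in S_c$ and sum over the permutations. Each fold serves twice for evaluation and twice for regression, so the coefficient of $\mathcal E_b^{(1)}$ is $w_b$.

The reflection leaves the logistic objective unchanged, because $\rho(-t)+(1-A)t=\rho(t)-At$. It exchanges the treated and control parts of (1). This gives the terms in $\mathcal E_b^{(0)}$. $\square$

### B.2. Proof of Lemma A.2

We use the following inequality.

**Convex Gaussian min-max theorem** [TOH]. *Let $K\subset\mathbb R^d\times\mathbb R^{d'}$ and $\Pi\subset\mathbb R^N$ be compact, and let $\Psi$ be continuous on $K\times\Pi$. Let $G\in\mathbb R^{N\times d}$, $g\in\mathbb R^d$ and $h\in\mathbb R^N$ have independent standard normal entries. Put*

$$
\Phi=\min_{(\omega,\omega')\in K}\max_{\pi\in\Pi}\{\pi^\top G\omega+\Psi\},\qquad
\Phi'=\min_{(\omega,\omega')\in K}\max_{\pi\in\Pi}\{\|\omega\|h^\top\pi+\|\pi\|g^\top\omega+\Psi\}.
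$$

*Then $\mathbb P(\Phi<x)\le2\mathbb P(\Phi'\le x)$ for all real $x$. If $K$ and $\Pi$ are convex and $\Psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\Phi'\ge x)$.*

The statement in [TOH] has $d'=0$. For general $d'$, apply it to the variable $(\omega,\varepsilon\omega')$ and let $\varepsilon\downarrow0$. Both optimal values converge by compactness, and Fatou's lemma preserves the inequalities.

**Reduction.** Fix $c$ and write $N=n_c$, $\mu=\mu_c$. On $\mathbb R^N$ use $\langle t,t'\rangle=t^\top t'/N$ and its norm $\|\cdot\|_N$. It suffices to prove the lemma with $\phi_{ia}$ replaced by

$$
\varphi_i=\frac{A_i}{\sigma(m'z_{i1}+\tau'z_{i2})}-1,
$$

where $(m',\tau')\to(m_a,\tau_a)$ is deterministic. Indeed, existence and the first two limits do not involve $\varphi$, so they then hold for every fold. For the third limit we condition on fold $a$ and rotate $\hat e_a$ to $e_2$.

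Let $X=[X_0,G]$ have rows $z_i^\top$, $i\in S_c$, where $X_0$ consists of the first two columns. Then $G$ is independent of $X_0$ and the treatments. For $\theta=(\theta_1,\theta_2,\omega)\in\mathbb R^p$ and $t\in\mathbb R^N$, put

$$
\mathcal L(t)=\frac1N\sum_i\{\rho(t_i)-A_it_i\},\qquad F(\theta,t)=\mathcal L(t)+\frac{\lambda n}{2N}\|\theta\|^2.
$$

The fit $\hat\theta_c$ minimizes $F(\theta,X\theta)$. We compare the objectives

$$
\begin{aligned}
\mathcal P(\theta,t)&=F(\theta,t)+2\|t-X\theta\|_N,\\
\mathcal A(\theta,t)&=F(\theta,t)+2\big(\|t-Hs\|_N-g^\top\omega/\sqrt N\big)_+,
\end{aligned}
$$

where $H=[X_0,h]$ and $s=s(\theta)=(\theta_1,\theta_2,\|\omega\|)$. These are the two inner maxima in the min-max theorem, for $\Pi=\{\|\pi\|\le2/\sqrt N\}$ and $\Psi=F+\pi^\top(X_0(\theta_1,\theta_2)^\top-t)$.

**The candidate.** Let $s^*=(m_c,0,\tau_c)$ and define

$$
t_i^*=\operatorname{prox}_{\nu_c\rho}\big((Hs^*)_i+\nu_cA_i\big),\qquad \psi^*_i=A_i-\sigma(t_i^*).
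$$

Thus $t^*=Hs^*+\nu_c\psi^*$. The columns of $H$ play the roles of $\xi_0,\xi_a,\xi_c$. The law of large numbers and (2) give

$$
\frac{H^\top H}N\to I_3,\qquad \nu_c\|\psi^*\|_N\to\sqrt{\kappa_c}\,\tau_c,\qquad \frac{H^\top\psi^*}N+\sqrt{\kappa_c}\,\|\psi^*\|_N\,e_3\to\mu s^*.\tag{7}
$$

Consequently $\langle\psi^*,t^*\rangle\to\mu\|s^*\|^2$. Also $\|g\|/\sqrt N\to\sqrt{\kappa_c}$ and $\langle\varphi,t^*\rangle\to\mathbb E[\phi_a\eta_c]$.

Let $F^*$ be the limit of $\mathcal L(t^*)+\frac\mu2\|s^*\|^2$. Put $\Lambda=\|s^*\|+1$ and

$$
K=\{(\theta,t):\|\theta\|\le\Lambda,\ \|t\|_N\le3\Lambda\}.
$$

For $\theta^*=(m_c,0,\tau_cg/\|g\|)$, (7) shows that $(\theta^*,t^*)\in K$ w.h.p. and

$$
\mathcal A(\theta^*,t^*)\to F^*.\tag{8}
$$

**A matching lower bound.** Below, $o_p(1)$ terms are uniform on $K$. Bounds involving a deterministic constant $C$ hold w.h.p. simultaneously on $K$. Define the nonnegative quantities

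$$
J=\big(\|t-Hs\|_N-\sqrt{\kappa_c}\,s_3\big)_+,\qquad \mathcal D=\mathcal L(t)-\mathcal L(t^*)+\langle\psi^*,t-t^*\rangle .
$$

Since $\|\psi^*\|_N\le1$, Cauchy–Schwarz and (7) give

$$
J\ge\langle\psi^*,t-Hs\rangle-\sqrt{\kappa_c}\,\|\psi^*\|_N\,s_3=\langle\psi^*,t\rangle-\mu s^\top s^*+o_p(1).
$$

We have $\mathcal A\ge F+2J+o_p(1)$. Applying the last bound to one copy of $J$ yields

$$
\mathcal A(\theta,t)\ge F^*+\mathcal D+J+\frac\mu2\|s-s^*\|^2+o_p(1).\tag{9}
$$

**Near-minimizers are close to the candidate.** We have $\rho''(x)\ge e^{-|x|}/4$, and $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$. Taylor's formula with integral remainder therefore gives

$$
\mathcal D\ge\frac1{4N}\sum_ie^{-|t_i^*|}\frac{(t_i-t_i^*)^2}{2+|t_i-t_i^*|}.
$$

Let $\chi$ be $\varphi$, $t^*$ or a column of $H$. Two applications of Cauchy–Schwarz and the law of large numbers give

$$
\langle\chi,t-t^*\rangle^2\le4\mathcal D\cdot\frac1N\sum_i\chi_i^2e^{|t_i^*|}\big(2+|t_i-t_i^*|\big)\le C\mathcal D.\tag{10}
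$$

If $\mu>0$, then (9) already controls $\|s-s^*\|$. If $\mu=0$, expand $t^*-Hs=H(s^*-s)+\nu_c\psi^*$ and use (7) to obtain

$$
\|t^*-Hs\|_N^2-\kappa_cs_3^2=\|s-s^*\|^2-\kappa_c(s_3-\tau_c)^2+o_p(1).
$$

The left side is at most $\|t-Hs\|_N^2-\kappa_cs_3^2-2\langle t^*-Hs,t-t^*\rangle$. By (10), it follows that

$$
(1-\kappa_c)\|s-s^*\|^2\le C\big(J+\sqrt{\mathcal D}\big)+o_p(1).\tag{11}
$$

Fix $\varepsilon\in(0,1)$ and let

$$
K_\varepsilon=\big\{(\theta,t)\in K:\ \|s(\theta)-s^*\|+|\langle\varphi,t\rangle-\mathbb E[\phi_a\eta_c]|\ge\varepsilon\big\}.
$$

By (8)–(11), there is a constant $\varepsilon'>0$ such that, w.h.p.,

$$
\min_K\mathcal A<F^*+\varepsilon',\qquad \min_{K_\varepsilon}\mathcal A>F^*+2\varepsilon'.
$$

**Transfer to the logistic fit.** The set $K$ is convex and compact. The set $K_\varepsilon$ is compact and depends only on $X_0$ and the treatments. Apply the min-max theorem conditionally on these and take expectations. It gives $\min_K\mathcal P<\min_{K_\varepsilon}\mathcal P$ w.h.p.

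Let $\bar\theta$ minimize $F(\theta,X\theta)$ over $\|\theta\|\le\Lambda$. The standard bound on the norm of a Gaussian matrix gives $\|X\|_{\rm op}\le3\sqrt N$ w.h.p., and then $(\bar\theta,X\bar\theta)\in K$. This point minimizes $\mathcal P$ on $K$, because $\mathcal L$ is 1-Lipschitz for $\|\cdot\|_N$. Hence it lies outside $K_\varepsilon$ w.h.p.

In particular $\|\bar\theta\|=\|s(\bar\theta)\|<\Lambda$, so $\bar\theta$ is a global minimizer by convexity. It is unique because $X$ has full column rank almost surely. Thus $\hat\theta_c=\bar\theta$ w.h.p. Since $\varepsilon$ was arbitrary, $s(\hat\theta_c)\to s^*$ and $\langle\varphi,X\hat\theta_c\rangle\to\mathbb E[\phi_a\eta_c]$. $\square$

### B.3. Proof of Lemma A.3

Condition on fold $a$ and rotate $\hat e_a$ to $e_2$. For $i\in S_c$, the weight $\phi_{ia}$ then depends only on $(A_i,z_{i1},z_{i2})$. The law of large numbers gives the first three limits in (5).

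Given these weights, the last $p-2$ coordinates of $\ell_{ca}$ are independent centered normal variables with variance $n_c^{-2}\sum_{i\in S_c}\phi_{ia}^2$. Their sum of squares tends to $\kappa_c\mathbb E\phi_a^2$. This proves the first limit in (6).

By Lemma A.2 and the independence of $\phi_a$ and $\xi_c$,

$$
\hat m_c\,\ell_{ca}^\top e_1+\hat\tau_c\,\ell_{ca}^\top\hat e_c\to\mathbb E[\phi_a\eta_c]=m_cu_a+\nu_c\mathbb E[\phi_a\psi_c].
$$

Since $\tau_c>0$, the last limit in (5) follows.

The law of $(z_i,A_i)_{i\in S_c}$ is invariant under the group of orthogonal maps fixing $e_1$. We may therefore realize this fold as $z_i=Oz_i'$, where $(z_i',A_i)_{i\in S_c}$ is a copy of it and $O$ is an independent Haar element of the group. Then $\hat\theta_c=O\hat\theta_c'$, where $\hat\theta_c'$ is the fit to the copy. On the event $\hat\tau_c>0$, the vector $\hat e_c$ is thus uniform on the unit sphere of $e_1^\perp$, independently of fold $a$. Hence $\hat e_a^\top\hat e_c\to0$.

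Now condition on fold $a$, on the copy, and on $\hat\theta_c$. This fixes $\ell_{ac}$ and $W=\operatorname{span}(e_1,\hat\theta_a,\hat\theta_c)$. It leaves $O$ uniform among the elements of the group that send $\hat\theta_c'$ to $\hat\theta_c$.

If an orthogonal map $O'$ fixes $W$ pointwise, then $O'O$ has the same conditional law as $O$. Replacing $O$ by $O'O$ preserves every $z_i^\top\hat\theta_a$, and so sends $\ell_{ca}$ to $O'\ell_{ca}$. The component of $\ell_{ca}$ in $W^\perp$ is therefore conditionally spherically symmetric. Its inner product with $\ell_{ac}$ is

$$
O_p\big(\|\ell_{ca}\|\,\|\ell_{ac}\|/\sqrt p\big)=o_p(1).
$$

Finally, $(e_1,\hat e_a,\hat e_c)$ is w.h.p. a basis of $W$, with Gram matrix tending to $I_3$. By (5),

$$
\ell_{ca}^\top\ell_{ac}\to(u_a,v_a,k_{ac})\cdot(u_c,k_{ca},v_c)=u_au_c+C_b.\qquad\square
$$

### B.4. Proof of Lemma A.4

Condition on folds $a$ and $c$. Apply Gram–Schmidt to $e_1,\hat e_a,\hat e_c,\ell_{ca}+\ell_{ac}$, complete the result to an orthonormal basis, and work in that basis. This changes neither $w_b$ nor the law of the covariates and treatments in fold $b$.

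Only the first four coordinates of $\hat\theta_a$ and $\hat\theta_c$ can be nonzero. By Lemmas A.2 and A.3, they tend to $(m_a,\tau_a,0,0)$ and $(m_c,0,\tau_c,0)$. Separate the intercept and these four coordinates from the rest:

$$
D_b=[D,G],\qquad L_b=(L,0),\qquad M_b=(M,0).
$$

Lemma A.3 gives $\|L\|=O_p(1)$. By the law of large numbers,

$$
\frac{\|U_b\|^2}{n_b}\to\mathbb E(\phi_a+\phi_c+2)^2,\qquad
\frac{D^\top U_b}{n_b}=M+o_p(1),\qquad
\frac{D^\top D}{n_b}\to\Sigma=\frac12\left[\begin{pmatrix}1&\zeta\\ \zeta&1\end{pmatrix}\oplus I_3\right].
$$

Let $N$ now denote the number of treated units in $S_b$. Then $N/n_b\to1/2$, so $N>p$ w.h.p. Given the treatments, $D$ and $U_b$, the matrix $G$ is an $N\times(p-4)$ standard Gaussian matrix.

Let $Q$ be the projection onto the orthogonal complement of its columns. For a fixed unit vector $t$, the variable $t^\top Qt$ has the law $\operatorname{Beta}\big(\frac{N-p+4}2,\frac{p-4}2\big)$, and so tends to $1-2\kappa_b$. By polarization,

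$$
\frac{D^\top QD}{n_b}\to(1-2\kappa_b)\Sigma,\qquad \frac{D^\top QU_b}{n_b}=(1-2\kappa_b)M+o_p(1).
$$

The first limit is invertible, so $D_b$ has full column rank w.h.p. In that case

$$
D_b(D_b^\top D_b)^{-1}L_b=QD(D^\top QD)^{-1}L,
$$

because both sides lie in the column space of $D_b$ and are sent to $L_b$ by $D_b^\top$. Consequently

$$
\begin{aligned}
n_b\|w_b\|^2&=\frac{\|U_b\|^2}{n_b}-2U_b^\top QD(D^\top QD)^{-1}L+n_bL^\top(D^\top QD)^{-1}L\\
&=\mathbb E(\phi_a+\phi_c+2)^2-2M^\top\Sigma^{-1}L+\frac{L^\top\Sigma^{-1}L}{1-2\kappa_b}+o_p(1).
\end{aligned}
$$

Inverting the $2\times2$ block gives $M^\top\Sigma^{-1}L=2[M_b,L_b]$ and $L^\top\Sigma^{-1}L=2[L_b,L_b]$. $\square$

## Appendix C. Comparison with the Original Formula

This appendix is not used in the proof. We keep the symbols $s_j,h_j,t_j,f_{b,j},g_{a,c},e_{\gamma,0}$ of [JMSS, Appendix A]. With $Z_0=\gamma\xi_0$, abbreviate

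$$
q_{ij}=\mathbb E\frac{\sigma(Z_0)}{\sigma(Z_i)\sigma(Z_j)},\qquad B_j=\mathbb E\frac{\sigma'(Z_0)}{\sigma(Z_j)},\qquad Y_{aj}=\mathbb E\frac{\sigma(Z_0)Z_j}{\sigma(Z_a)},
$$

$$
\bar s_j=s_j-\tfrac12,\qquad W_j=B_j-\alpha_j^*\bar s_j,\qquad \chi_j=2e_{\gamma,0}h_j/\gamma .
$$

Grouped by denominator, the constant in [JMSS, Lemma A.2] is $f_{\rm JMSS}=\frac1{36}\sum_{(a,b,c)}(\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV})$, where

$$
\begin{aligned}
\mathrm I&=\frac{2\kappa(1-2s_a)+r_bq_{aa}}{r_c(r_b-2\kappa)}+\frac{q_{bc}}{r_a},\\
\mathrm{II}&=\frac4{r_b}\big[\bar s_aY_{aa}-(B_a+B_c)h_a+\bar s_c(Y_{ac}+\lambda_c^*g_{a,c})\big],\\
\mathrm{III}&=\frac2{r_b-2\kappa}\big[\gamma^2W_a(W_a+W_c)+\kappa_a(\sigma_a^*)^2\bar s_a^2-2\lambda_c^*\bar s_cg_{a,c}\big],\\
t_b\,\mathrm{IV}&=(s_a-1)^2-2\chi_a(s_a-1)+\frac{r_c}{r_b}\chi_a^2+\frac{\sqrt{r_ar_c}}{r_b}\chi_a\chi_c+(s_c-4s_a-1)(s_a-1)\\
&\qquad+2\chi_a(2s_a-s_c+1)+\frac2{r_b}(f_{b,a}+f_{b,c})(s_a-1-\chi_a).
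\end{aligned}
$$

The definitions translate into our notation as follows:

$$
s_j=1+\mathbb E\phi_j,\qquad h_j=\gamma u_j,\qquad \chi_j=\zeta u_j,\qquad q_{ij}=\mathbb E[(1+\phi_i)(1+\phi_j)],
$$

$$
Y_{aa}=m_au_a+\tau_av_a,\qquad Y_{ac}=m_cu_a,\qquad \lambda_c^*g_{a,c}=\tau_ck_{ac},\qquad t_b=\tfrac12(r_b-2\kappa)(1-\zeta^2).
$$

Gaussian integration by parts gives $u_j=\gamma W_j$ and $v_j=-\tau_j\bar s_j$. After a shift of the Gaussian mean, the two parentheses in the definition of $f_{b,j}$ equal $u_j$ and $s_j$. Hence

$$
f_{b,j}=(r_b-2\kappa)\chi_j+2\kappa s_j=r_bs_j-(r_b-2\kappa)(\delta_j+1).
$$

Substituting these identities gives

$$
\begin{aligned}
\mathrm I&=\frac{q_{aa}}{r_c}+\frac{q_{bc}}{r_a}+\frac{2\kappa_c\mathbb E\phi_a^2}{r_b-2\kappa},\\
\mathrm{II}&=-\frac4{r_b}\big[u_a^2+u_au_c+v_a^2+v_ck_{ac}\big],\\
\mathrm{III}&=\frac2{r_b-2\kappa}\big[u_a^2+u_au_c+v_a^2+2v_ck_{ac}\big],\\
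t_b\,\mathrm{IV}&=\delta_ad_b-2(1-2\kappa_b)\delta_a(d_b+2)+\{\chi_c(s_a-1)-\chi_a(s_c-1)\}+E_{abc},
\end{aligned}
$$

where

$$
E_{abc}=\Big(\frac{r_c}{r_b}-1\Big)\chi_a^2+\Big(\frac{\sqrt{r_ar_c}}{r_b}-1\Big)\chi_a\chi_c+2(s_c-s_a)\delta_a .
$$

Sum over the permutations. The term in braces cancels under $a\leftrightarrow c$, and the $q$ terms add up to $\sum_b\mathbb E(\phi_a+\phi_c+2)^2/r_b$. Comparison with (3) yields

$$
f_{\rm JMSS}=f+\frac1{36}\sum_{(a,b,c)}\frac{E_{abc}}{t_b}.
$$

For equal folds, $E_{abc}=0$. In general its three summands come from three steps in the proof of [JMSS, Lemma B.3].

1. In part (i), the rank-one correction is normalized by $n_b^{-2}$. The correct factor is $(n_bn_c)^{-1}$.
2. In part (vi), it is again normalized by $n_b^{-2}$. The correct factor is $(n_b\sqrt{n_an_c})^{-1}$.
3. In part (iv), the mean weight $s_a$ on fold $b$ is carried over from part (iii). These weights use $\hat\beta_c$, so their mean is $s_c$.

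Correcting these three steps removes exactly $E_{abc}$.

## Appendix D. The Constants in the Ridge Case

We show that (2) has a unique solution when $\mu_j>0$, following the Hilbert space approach used in [KB]. Minimize

$$
\mathbb E[\rho(\eta)-A\eta]+\frac{\mu_j}2(m^2+\tau^2),\qquad \eta=m\xi_0+\tau\xi_j+w,
$$

over the closed convex cone $\{(m,\tau,w)\in\mathbb R^2\times L^2:\|w\|_{L^2}\le\sqrt{\kappa_j}\,\tau\}$. The objective is continuous, convex and coercive on this cone, so a minimizer exists.

At the minimizer put $\psi=A-\sigma(\eta)$, which never vanishes. The derivative

$$
(m',\tau',w')\mapsto(\mu_jm-\mathbb E[\psi\xi_0])\,m'+(\mu_j\tau-\mathbb E[\psi\xi_j])\,\tau'-\mathbb E[\psi w']
$$

is nonnegative on the cone and zero at the minimizer. Nonnegativity gives

$$
\mathbb E[\psi\xi_0]=\mu_jm,\qquad \mu_j\tau-\mathbb E[\psi\xi_j]\ge\sqrt{\kappa_j}\,\|\psi\|_{L^2}>0 .
$$

This excludes $\tau=0$, since $\psi$ would then be independent of $\xi_j$. Vanishing at the minimizer now forces equality in the weak inequality above and in Cauchy–Schwarz. Thus $w=\nu\psi$ with $\nu=\sqrt{\kappa_j}\,\tau/\|\psi\|_{L^2}$, and $(m,\tau,\nu)$ solves (2).

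The proof of Lemma A.2 applies to any solution, so $m_j$ and $\tau_j$ are unique. Given them, $\nu_j\|\psi_j\|_{L^2}=\|\eta_j-Z_j\|_{L^2}$ is strictly increasing in $\nu_j$. The first equation of (2) therefore determines $\nu_j$. $\square$
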